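\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SPA}{\mathrm{SPA}}
\newcommand{\DBL}{\mathrm{DBL}}

\title{A Short Proof that Randomization Beats Second Price\\ for I.I.D.\ Regular Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When one item is sold to $n\ge 2$ bidders with i.i.d.\ values from an unknown
regular distribution, the second price auction guarantees $(n-1)/n$ of the
optimal revenue. Fu, Immorlica, Lucier and Strack (2015) proved that
occasionally inflating the second price gives a strictly better guarantee.

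We give a short proof of their theorem, which comes down to adding two linear
inequalities. It shows that doubling the second price with probability
$1/(4n+1)$ improves the guarantee by at least $1/(27n^2)$. For two bidders it
gives $(6-2\ln 2)/9>0.512$, a level that the original paper reached by
numerical computation. The same method also shortens the proof of their result
on pricing for one regular buyer with a single sample.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How much revenue must a seller give up for not knowing the distribution of her
bidders' values? Suppose that she has one item, and that $n\ge2$ bidders draw
their values independently from one regular distribution. If she knew the
distribution, she would do best with a second price auction (SPA) whose reserve
is the monopoly price \citep{Mye81}. By a theorem of \citet{BK96}, she can drop
the reserve and keep at least $(n-1)/n$ of that revenue. The resulting auction
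is \emph{prior-independent}: its rules make no reference to the distribution.

\citet{FILS15} discovered that, for every $n\ge2$, a randomized
prior-independent auction has a better guarantee. Their auction usually runs the
SPA, and otherwise asks the highest bidder for a fixed multiple of the second
highest bid. The two branches complement each other. The SPA is near its worst
case only when values rarely reach the monopoly price, and that is when
inflation helps. To prove this, they split the virtual surplus of the inflated
auction into positive and negative parts, bound the allocation rule on each,
integrate by parts, and estimate the remaining integral in a separate lemma. A
continuity argument and a case distinction then produce a suitable probability
of inflation.

This paper gives a proof that needs none of these steps. It counts payments
directly, and rests on one observation. Measure revenue in units of the
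single-bidder monopoly revenue. Then \emph{a price below the monopoly price
earns at least the probability that it is rejected}. A given bidder rejects the
price offered by the SPA with probability $(n-1)/n$. By regularity, she rejects
twice that price with probability at least $(n-1)/n+\gamma_n$, where
$\gamma_n>0$ depends only on $n$. The one danger in doubling is that the offer
overshoots the monopoly price.

A single parameter controls both this danger and the loss of the SPA. Let $s^2$
be the probability that $n-1$ values all fall below the monopoly price, and let
$\OPT$, $\SPA$ and $\DBL$ be the revenues of the optimal auction, the second
price auction, and the auction that always doubles the second price. We show
that
\[
\frac{\SPA}{\OPT}\ \ge\ 1-\frac sn
\qquad\text{and}\qquad
\frac{\DBL}{\OPT}\ \ge\ \frac{n-1}{n}+\gamma_n-4(1-s).
\]
Averaging with weights $4n$ and $1$ cancels $s$ and proves the theorem.

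The argument also makes the improvement explicit. It is at least $1/(27n^2)$,
and no choice of the inflation factor and probability gives more than
$1/(n(n+1))$. For two bidders, doubling with probability $1/9$ guarantees
$0.5126\ldots$ of the optimal revenue. \citeauthor{FILS15} obtained $0.512$
numerically, doubling with probability $0.15$.

Their paper has a second theorem, on a seller who faces one buyer and holds one
sample from his regular distribution. Posting the sample as a price earns half
of the optimal revenue \citep{DRY15}, and they show that rescaling it at random
earns $0.5+5\times10^{-9}$. In Section~\ref{sec:sample}, which the main proof
does not use, we obtain $0.5001$ by adding three linear inequalities.

\subsection*{Related Literature}

The closest work is \citet{FILS15}, which contains the only earlier proof for
general $n$ that we know. The mechanisms studied here are theirs, and so is the
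plan of balancing the branches against each other. We also reprove several of
their elementary estimates. In the numbering of their arXiv version, the two
estimates in the proof of our Lemma~\ref{lem:spa} come from their Lemma~3 and
Corollary~1, and our two comparisons of $F$ at prices a factor of two apart are
forms of their Lemma~4. What this paper adds is the analysis of the inflated
auction through its rejection probability, which replaces their Lemmas~5 and~6,
and the linear bounds in $s$, which replace the continuity argument and the
numerical computation. Viewing an auction as a random posted price is standard;
\citet{DRY15} use this view to prove the two-bidder guarantee of the SPA.

Later work found better constants for two i.i.d.\ regular bidders.
\citet{AB20} reached $0.519$. \citet{HJL20} showed that an inflated second price
auction, with a guarantee of about $0.524$, is optimal among scale-invariant
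dominant strategy mechanisms. Their proof combines reductions to extremal
distributions with numerical calculations. For pricing with a single sample,
\citet{ABB22} computed nearly matching upper and lower bounds. We do not improve
on these constants. \citet{Har26} surveys the area.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Single Item Auctions}
The values $v_1,\dots,v_n\ge0$ are independent draws from a distribution $F$
whose density $f$ is positive on an interval and zero elsewhere. The
distribution is \emph{regular} if the virtual value $v-(1-F(v))/f(v)$ is
nondecreasing on that interval. We write $\OPT$ for the supremum of the expected
revenue over Bayesian incentive compatible, individually rational auctions.
Offering the price $p$ to one bidder earns
\[
P(p)=p\,(1-F(p)).
\]
A maximizer $v_*$ of $P$ is a \emph{monopoly price}.

\paragraph{Revenue-Optimal Auctions}
We use two classical facts about the benchmark.

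\begin{theorem}[\citealp{Mye81}]
\label{thm:myerson}
Let the values be i.i.d.\ from a regular distribution.
\begin{enumerate}
\item[(i)] In a Bayesian incentive compatible, individually rational auction,
each bidder's expected payment is at most $\sup_p P(p)$.
\item[(ii)] If $v_*$ is a monopoly price, the second price auction with reserve
$v_*$ earns $\OPT$.
\end{enumerate}
\end{theorem}

\paragraph{Revenue Curves}
The \emph{revenue curve} $R(q)=q\,F^{-1}(1-q)$ expresses $P(p)$ in terms of the
quantile $q=1-F(p)$. Its slope is the virtual value, so it is concave when $F$
is regular \citep{BR89}. For a concave nonnegative function on $(0,1)$, the
ratio $R(q)/(1-q)$ is nondecreasing. In terms of prices,
\begin{equation}
\label{eq:mono}
P(p)/F(p)\ \text{ is nonincreasing on }\ \{p: F(p)>0\}.
\end{equation}

In particular $P$ is bounded, and we choose the unit of money so that
$\sup P=1$. Then $\OPT\le n$. Fix a monopoly price $v_*$ and put
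\[
a=F(v_*),\qquad\text{so that}\qquad v_*(1-a)=1 .
\]
If there is no monopoly price, then $P$, being continuous, tends to $1$ along a
sequence of prices going to infinity. In that case we put $v_*=\infty$ and
$a=1$.

We need two instances of \eqref{eq:mono}, both trivial when $F(p)=0$. Comparing
$p$ with $v_*$ (or with the sequence just mentioned) gives
\begin{equation}
\label{eq:reject}
a\,P(p)\ \ge\ F(p)\qquad\text{for } p<v_* .
\end{equation}
Comparing $p$ with $2p$ gives $\frac1{F(p)}-1\ge2\bigl(\frac1{F(2p)}-1\bigr)$,
that is,
\begin{equation}
\label{eq:double}
F(2p)\ \ge\ \frac{2F(p)}{1+F(p)}\qquad\text{for all } p\ge0.
\end{equation}

\section{The Inflated Second Price Auction}
\label{sec:main}

\begin{definition}[\citealp{FILS15}]
In the \emph{$(\epsilon,\delta)$-inflated second price auction}, the highest
bidder receives a take-it-or-leave-it offer. The price is the second highest bid
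with probability $1-\epsilon$, and $1+\delta$ times that bid with probability
$\epsilon$.
\end{definition}

We take $\delta=1$, so the revenue is $(1-\epsilon)\,\SPA+\epsilon\,\DBL$. Let
$U$ be the largest of $n-1$ independent uniform variables on $[0,1]$. Then
$\E[U]=(n-1)/n$, and we define
\[
\gamma_n=\E\left[\frac{2U}{1+U}-U\right]=\E\left[\frac{U(1-U)}{1+U}\right]>0 .
\]

\begin{theorem}
\label{thm:main}
For every $n\ge2$ and every regular distribution, the
$(\frac1{4n+1},1)$-inflated second price auction with $n$ i.i.d.\ bidders earns
at least
\[
\left(\frac{n-1}{n}+\frac{\gamma_n}{4n+1}\right)\OPT .
\]
The factor is at least $\frac{n-1}{n}+\frac1{27n^2}$, and for $n=2$ it equals
$(6-2\ln2)/9>0.512$.
\end{theorem}

Let $Y=\max(v_2,\dots,v_n)$. The variables $F(v_i)$ are uniform, so we may take
$U=F(Y)$. The two branches of the auction offer bidder~$1$ the prices $Y$ and
$2Y$, which do not depend on her bid. Both are therefore truthful, and by
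symmetry
\[
\SPA=n\,\E[P(Y)],\qquad \DBL=n\,\E[P(2Y)].
\]
We bound both in terms of the number $s\in[0,1]$ defined by
\[
s^2=\Pr[Y<v_*]=a^{n-1}.
\]
The first lemma shows that the SPA does well when $s$ is small.

\begin{lemma}
\label{lem:spa}
For $n\ge2$ i.i.d.\ regular bidders, $\SPA/\OPT\ge1-s/n$.
\end{lemma}

\begin{proof}
If $v_*=\infty$, then $s=1$, and \eqref{eq:reject} gives $\SPA\ge n\E[U]=n-1$,
which suffices. Otherwise the optimal auction offers bidder~$1$ the price
$\max(Y,v_*)$, so
\begin{equation}
\label{eq:loss}
\OPT-\SPA=n\,\E\bigl[(1-P(Y))\,\one\{Y<v_*\}\bigr].
\end{equation}
The event $Y<v_*$ has probability $s^2$. Conditional on it, $P(Y)\ge U/a$ by
\eqref{eq:reject}, and $U/a$ is again the largest of $n-1$ independent uniform
variables, with mean $1-1/n$. Hence $\OPT-\SPA\le s^2$.

Selling at the price $v_*$ to any willing bidder shows that
\[
\OPT\ \ge\ v_*(1-a^n)\ =\ 1+a+\dots+a^{n-1}\ \ge\ ns,
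\]
where the last step is the AM--GM inequality. Thus
$\OPT-\SPA\le s^2\le(s/n)\,\OPT$.
\end{proof}

The second lemma shows that doubling does well when $s$ is close to $1$.

\begin{lemma}
\label{lem:dbl}
For $n\ge2$ i.i.d.\ regular bidders,
\[
\frac{\DBL}{\OPT}\ \ge\ \E[P(2Y)]\ \ge\ \frac{n-1}{n}+\gamma_n-2(1-s^2).
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\OPT\le n$. By \eqref{eq:reject} and
$P\ge0$, every price satisfies $P(p)\ge F(p)-\one\{p\ge v_*\}$. Taking $p=2Y$
and using \eqref{eq:double},
\[
\E[P(2Y)]\ \ge\ \E\left[\frac{2U}{1+U}\right]-\Pr[2Y\ge v_*]
\ =\ \frac{n-1}{n}+\gamma_n-\Pr[2Y\ge v_*].
\]
The last probability is zero if $v_*=\infty$. Otherwise let $b=F(v_*/2)\le a$.
The inequality $P(v_*/2)\le P(v_*)$ says that $1-b\le2(1-a)$, and so
\[
\Pr[2Y\ge v_*]=1-b^{n-1}=(1-b)\sum_{k=0}^{n-2}b^k
\ \le\ 2(1-a)\sum_{k=0}^{n-2}a^k=2(1-s^2).\qedhere
\]
\end{proof}

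\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $1-s^2\le2(1-s)$, the two lemmas give
\[
\frac{4n\,\SPA+\DBL}{\OPT}\ \ge\ (4n-4s)+\frac{n-1}{n}+\gamma_n-4(1-s)
\ =\ (4n+1)\,\frac{n-1}{n}+\gamma_n .
\]
Dividing by $4n+1$ proves the guarantee. For the constants, note that
$\gamma_n\ge\frac12\E[U-U^2]=\frac{n-1}{2n(n+1)}\ge\frac1{6n}$, that
$4n+1\le\frac92n$, and that
$\gamma_2=\int_0^1\frac{2u}{1+u}\,\mathrm du-\frac12=\frac32-2\ln2$.
\end{proof}

\begin{remark}
The order $1/n^2$ is the best possible for $(\epsilon,\delta)$-inflated auctions
with $\delta>0$. If values are uniform on $[1,1+\delta]$, the inflated offer is
almost surely refused, so the guarantee is at most $1-\epsilon$. For the regular
distribution $F(p)=p/(1+p)$ we have $P=F$ and $\SPA=n-1$, while posting ever
higher prices shows that $\OPT=n$. So the guarantee is also at most
$1-(1-\epsilon)/n$. The smaller of the two bounds never exceeds
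$\frac n{n+1}=\frac{n-1}n+\frac1{n(n+1)}$.
\end{remark}

\begin{remark}
Regularity is sometimes defined as concavity of the revenue curve, which allows
one atom, at the top of the support. The proof covers this case too. Read $F(p)$
as $\Pr[v_1<p]$, generate the values from uniform quantiles, and let $1-U$ be
the smallest quantile among bidders $2,\dots,n$. Then $U=F(Y)$ unless $Y$ is the
atom. When $Y$ is the atom, the reserve does not affect bidder~$1$, so
\eqref{eq:loss} still holds, and $F(2Y)=1\ge2U/(1+U)$, as Lemma~\ref{lem:dbl}
requires.
\end{remark}

\section{Pricing with a Single Sample}
\label{sec:sample}

Now there is one buyer, whose value has a regular distribution $F$ as in
Section~\ref{sec:prelim}, and the seller observes an independent sample
$Y\sim F$. The optimal revenue is $\sup P=1$, and posting the price $rY$ earns
$M(r)=\E[P(rY)]$. Following \citet{FILS15}, we mix the sample with a shaded and
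an inflated copy of it.

\begin{theorem}
\label{thm:sample}
Post the prices $Y$, $\frac{40}{41}Y$ and $2Y$ with probabilities proportional
to $3200$, $41$ and $10$. For every regular distribution, this earns more than
$0.5001$ times the optimal revenue.
\end{theorem}

Each of the three prices has a linear bound. The first bound below is Lemma~10
of \citet{FILS15}, and the second takes the place of their Lemma~9.

\begin{lemma}
\label{lem:sample}
Let $F$ be regular and $\lambda>1$. Put $q_*=1-a$ and $x=\Pr[Y>\lambda v_*]$.
Then
\[
M(1)\ge\frac{1+(\lambda-1)x}{2},\qquad
\lambda M(1/\lambda)\ge\frac{1+q_*}{2}-x,\qquad
M(2)\ge\frac12+\gamma_2-2q_* .
\]
\end{lemma}

\begin{proof}
If $v_*=\infty$, then $x=0$ and the first bound follows from \eqref{eq:reject}.
Otherwise, $M(1)$ is the area under the concave curve $R$. This curve lies above
the polygonal line through $(0,0)$, $(x,\lambda x/q_*)$, $(q_*,1)$ and $(1,0)$,
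under which the area is $(1+(\lambda-1)x)/2$.

For the second bound, write $\lambda P(Y/\lambda)=Y(1-F(Y/\lambda))$. On the
event $Y<v_*$ this is at least $P(Y)$, so by \eqref{eq:reject} the event
contributes at least $a/2$ to the expectation. On the event
$v_*\le Y\le\lambda v_*$, which has probability $q_*-x$, it is at least
$v_*q_*=1$. The two contributions add up to $(1+q_*)/2-x$.

The third bound is Lemma~\ref{lem:dbl} with $n=2$, where $1-s^2=q_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Take $\lambda=41/40$ and add the three bounds with weights $3200$, $40$ and
$10$. Both $x$ and $q_*$ cancel, leaving
\[
3200\,M(1)+41\,M(40/41)+10\,M(2)\ \ge\ 1625+10\gamma_2\ >\ 1626 .
\]
The revenue therefore exceeds $1626/3251>0.5001$.
\end{proof}

\end{document}
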